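\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\makeatletter
\let\NAT@parse\undefined
\makeatother
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\LARGE \bf
Sharp Regret Bounds for Recursive Methods in\\
Noise-Free Adaptive Control with Matched Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
For noise-free discrete-time systems with matched uncertainty, exponentially incrementally stable nominal dynamics, bounded features and locally Lipschitz costs, the regret of the recursive proximal learning (RPL) controller is known to be at most linear in the time $T_s$ needed to excite all parameters. We show that, with the other problem data fixed, its worst-case regret grows only as $\sqrt{\log T_s}$, and we determine the leading constant. The upper bound allows features that grow linearly with the state, and it holds without any excitation when $T_s$ is replaced by the horizon. If the samples are given nondecreasing weights, the regret of RPL is bounded uniformly in the horizon and the features exactly when the $k$th weight grows at least like $\log k$. We also prove such a uniform bound, with no persistence of excitation, for recursive least squares with exponential forgetting.
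\end{abstract}

\section{Introduction}

An adaptive controller can drive the state to the origin without ever identifying the plant \cite{goodwin}. Convergence does not, however, limit the cost paid along the way. That cost is measured by \emph{regret} \cite{cesa}, the excess over a controller that knows the model. This paper asks how much the regret of recursive adaptive controllers depends on excitation, which the designer usually cannot guarantee in closed loop.

We study systems in which a linearly parameterized uncertainty enters through the input channel. For quadratic costs and no noise, constant regret was obtained in \cite{gaudio} in continuous time and in \cite{boffi} in discrete time. More recently, \cite{boveiri} bounded the cumulative squared prediction error of mirror descent laws for features of linear growth. These guarantees concern sums of squares. A general Lipschitz cost requires the sum of the error norms, and passing from one sum to the other loses a factor $\sqrt T$ over a horizon $T$. Karapetyan, Balta, Tsiamis, Iannelli and Lygeros \cite{kara} avoided this loss by means of excitation. They introduced recursive proximal learning (RPL), with proximal weight $\varepsilon$, and proved a regret bound of order $T_s+\varepsilon/\delta$ when the regressor Gramian exceeds $\delta I$ by time $T_s$. This condition is called sufficient excitation (SE). They obtained a similar bound for recursive least squares with forgetting factor (RLSFF) \cite{johnstone,bruggemann} under persistence of excitation (PE). We know of no sharper bounds for these two controllers with Lipschitz costs.

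Least squares without PE has long been studied from the viewpoint of convergence \cite{bittanti,goel,lai}. Sums of absolute errors appear in online learning, where they are bounded for other estimators \cite{bernstein}. With $p$ parameters and exact data, the orthogonalized projection algorithm \cite{goodwin} errs at most $p$ times, at the price of an exact rank test at each step. Variable-metric methods now give horizon-free bounds of order $p$ \cite{cai} and $\sqrt p$ \cite{gupta,sakaue} from weaker feedback, given known bounds on the parameter and the features, and \cite{cai,sakaue} also tolerate corrupted data. We therefore do not claim the existence of an estimator with total error $\mathcal O(\sqrt p)$ as new. Those results do not cover RPL or RLSFF.

We make three contributions, all in the noise-free setting of \cite{kara}. First, we show that the unmodified RPL controller has regret
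\begin{equation*}
\mathcal O\big(\sqrt{p\log(e+\tau)}\big),\qquad \tau=\min\{T,\;T_s+\varepsilon/\delta\},
\end{equation*}
where one may take $\tau=T$ if SE fails. The features may grow linearly with the state. A family of scalar plants matches the bound as $\tau\to\infty$, including its leading constant. Second, we characterize the nondecreasing sample weights that remove $\tau$ from the worst case altogether: growth of order at least $\log k$ is necessary and sufficient. Third, we show that RLSFF has uniformly bounded regret with no excitation at all. For bounded features, the last two bounds have the optimal dependence on $p$. We close with a model reference adaptive control (MRAC) example.

\textit{Notation}: We write $\mathbb N=\{0,1,\dots\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, $\preceq$ is the semidefinite order, and $\mathcal B_X$ is the closed ball of radius $X$ about the origin. The coordinate vectors of $\mathbb R^p$ are $\mathbf e_1,\dots,\mathbf e_p$, and their sum is $\mathbf 1$. Logarithms are natural.

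\section{Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=f_k(x_k)+B_k(x_k)\big(u_k-\phi_k^\top(x_k)\theta^\star\big),
\end{equation}
with state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$. The maps $f_k$, $B_k$ and $\phi_k$ are known, $f_k(0)=0$, and the constant vector $\theta^\star\in\mathbb R^p$ is unknown. A controller that knows $\theta^\star$ can cancel the uncertainty and produce the benchmark trajectory $x^\star_{k+1}=f_k(x^\star_k)$, $x_0^\star=x_0$. For a locally Lipschitz stage cost $c$, the regret is
\begin{equation*}
\mathcal R_T=\sum_{k=0}^{T-1}\big(c(x_k)-c(x_k^\star)\big).
\end{equation*}

\begin{assumption}\label{as:iss}
(Incremental stability) There are $c_0,c_w>0$ and $\rho\in(0,1)$ such that all solutions of $x_{k+1}=f_k(x_k)+w_k$ and $x'_{k+1}=f_k(x'_k)$ obey
\begin{equation*}
\|x_k-x'_k\|\le c_0\rho^k\|x_0-x'_0\|+c_w\sum_{i<k}\rho^{k-1-i}\|w_i\|.
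\end{equation*}
\end{assumption}

\begin{assumption}\label{as:growth}
(Linear growth) There are $b>0$ and $\ell\ge0$ such that $\|B_k(x)\phi_k^\top(x)\|\le b+\ell\|x\|$ for all $k$ and $x$.
\end{assumption}

The setting of \cite{kara} is $\ell=0$. There, Assumption~\ref{as:iss} is stated for perturbations in a ball, which is tacitly taken to contain the closed-loop prediction errors. We too apply it only to those errors. The controllers below use none of the constants in the two assumptions.

\subsection{Online Estimation}

Given an estimate $\theta_k$, the controller applies $u_k=\phi_k^\top(x_k)\theta_k$. Put
\begin{equation*}
A_k=B_k(x_k)\phi_k^\top(x_k),\quad \tilde\theta_k=\theta_k-\theta^\star,\quad R=\|\tilde\theta_0\|.
\end{equation*}
The closed loop is then
\begin{equation*}
x_{k+1}=f_k(x_k)+w_k,\qquad w_k=A_k\tilde\theta_k .
\end{equation*}
At time $k+1$ one can compute $y_k=f_k(x_k)+A_k\theta_k-x_{k+1}$, which equals $A_k\theta^\star$.

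Throughout, $\varepsilon_0\ge\varepsilon_1\ge\dots>0$ is a fixed sequence, and sample $k$ has weight $1/\varepsilon_k$. Both estimators are built from
\begin{equation*}
h_k(\theta)=\sum_{i=0}^{k}\varepsilon_i^{-1}\|A_i\theta-y_i\|^2
\end{equation*}
and the matrices
\begin{equation*}
M_k=\sum_{i<k}\varepsilon_i^{-1}A_i^\top A_i,\qquad P_k=(I+M_k)^{-1}.
\end{equation*}
Thus $P_0=I$, and by the matrix inversion lemma $P_{k+1}=P_k-E_k$, where
\begin{equation}\label{eq:E}
E_k=P_kA_k^\top(\varepsilon_kI+A_kP_kA_k^\top)^{-1}A_kP_k .
\end{equation}

Let $\Pi$ be the orthogonal projector onto the span of the rows of all $A_k$, $k\in\mathbb N$, and let $r\le p$ be its rank. Finitely many rows already span this space. Hence every trajectory admits some $T_s\in\mathbb N$ and $\delta>0$ with
\begin{equation}\label{eq:se}
\sum_{i=0}^{T_s}A_i^\top A_i\succeq\delta\,\Pi .
\end{equation}
The SE condition of \cite{kara} is the case $\Pi=I$. Since $T_s$ and $1/\delta$ can be arbitrarily large, the real question is how the regret depends on them.

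Write $\nu_k=\|A_kP_kA_k^\top\|\le\|A_k\|^2$. From \eqref{eq:E},
\begin{equation}\label{eq:Elow}
(\varepsilon_k+\nu_k)E_k\succeq P_kA_k^\top A_kP_k .
\end{equation}
Moreover, $\sum_{k<T}E_k=I-P_T\preceq I$ has rank at most $r$. Taking traces gives
\begin{equation}\label{eq:trace}
\|A_kP_k\|^2\le(\varepsilon_k+\nu_k)\tr E_k,\qquad \sum_{k}\tr E_k\le r .
\end{equation}

\subsection{Regret}

Let $L_c$ be a Lipschitz constant of $c$ on a ball containing both trajectories, and put
\begin{equation*}
C=\frac{c_wL_c}{1-\rho}.
\end{equation*}
For $\ell=0$, $\varepsilon_k\equiv\varepsilon$ and under SE, \cite[Theorem~1]{kara} bounds the regret of RPL by
\begin{equation}\label{eq:old}
CbR\left(T_s+\frac{\rho^T+(1-\eta)\rho+\eta}{(1-\rho)(1-\eta)}\right),\quad \eta=\frac{\varepsilon}{\varepsilon+\delta}.
\end{equation}
This quantity is at least $CbR(T_s+\varepsilon/\delta)$. A second bound in that theorem, under further assumptions, also has a term proportional to $T_s$.

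Our first lemma confines the state to an explicit ball and reduces regret to the sum of the prediction errors. Its first part is a quantitative version of the key technical lemma \cite[Lemma~6.2.1]{goodwin}, and its second part is the reduction used in \cite{boffi,kara}. Define
\begin{equation}\label{eq:X}
\begin{gathered}
G=\exp\Big(\frac{c_w^2\ell^2R^2}{1-\rho}\Big),\qquad \bar b=b+\ell X,\\
X=G\Big(c_0\|x_0\|+\frac{2c_w(b+\sqrt{\varepsilon_0})R}{1-\rho}\Big).
\end{gathered}
\end{equation}
These constants do not involve $p$, $T$, $T_s$ or $\delta$, and $\bar b=b$ when $\ell=0$.

\begin{lemma}\label{lem:loop}
Let Assumptions~\ref{as:iss} and~\ref{as:growth} hold. Suppose that $\|w_k\|\le(\sqrt{\varepsilon_0}+\|A_k\|)d_k$ for numbers $d_k\ge0$ with $\sum_kd_k^2\le R^2$. Then $x_k,x_k^\star\in\mathcal B_X$ and $\|A_k\|\le\bar b$ for all $k$. Moreover, $x_k\to0$ and
\begin{equation*}
\mathcal R_T\le C\sum_{k<T}\|w_k\| .
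\end{equation*}
\end{lemma}
\begin{proof}
Let $\xi_0=c_0\|x_0\|$ and $\xi_{k+1}=\rho\xi_k+c_w\|w_k\|$. Comparison with the zero solution gives $\|x_k\|\le\xi_k$ and $\|x_k^\star\|\le\xi_0$. By Assumption~\ref{as:growth},
\begin{equation*}
\xi_{k+1}\le(\rho+c_w\ell d_k)\xi_k+c_w(b+\sqrt{\varepsilon_0})d_k .
\end{equation*}
Set $\bar\rho=(1+\rho)/2\ge1/2$. For $t\ge0$,
\begin{equation*}
\rho+t\le\bar\rho+\frac{t^2}{2(1-\rho)}\le\bar\rho\,e^{t^2/(1-\rho)} .
\end{equation*}
A product of $j$ consecutive factors $\rho+c_w\ell d_k$ is therefore at most $G\bar\rho^{\,j}$, so
\begin{equation*}
\xi_k\le G\Big(\bar\rho^{\,k}\xi_0+c_w(b+\sqrt{\varepsilon_0})\sum_{i<k}\bar\rho^{\,k-1-i}d_i\Big).
\end{equation*}
As $d_i\le R$ and $d_i\to0$, we get $\xi_k\le X$ and $\xi_k\to0$. Finally, $\|x_k-x_k^\star\|\le c_w\sum_{i<k}\rho^{k-1-i}\|w_i\|$. Multiplying by $L_c$ and summing over $k<T$ bounds the regret.
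\end{proof}

\section{Recursive Proximal Learning}

The RPL estimate with weights $1/\varepsilon_k$ is
\begin{equation}\label{eq:rpl}
\theta_{k+1}=\argmin_\theta\big(h_k(\theta)+\|\theta-\theta_k\|^2\big).
\end{equation}
For $\varepsilon_k\equiv\varepsilon$ this is exactly the algorithm of \cite{kara}. It is computed with fixed memory from \eqref{eq:E} and
\begin{equation*}
s_{k+1}=s_k+\varepsilon_k^{-1}A_k^\top y_k,\quad \theta_{k+1}=P_{k+1}(\theta_k+s_{k+1}),
\end{equation*}
with $s_0=0$. Since $s_k=M_k\theta^\star$, the error satisfies
\begin{equation}\label{eq:err}
\tilde\theta_{k+1}=P_{k+1}\tilde\theta_k .
\end{equation}

\subsection{Dissipation in Parameter Space}

Before time $T_s$, the analysis in \cite{kara} uses only that $\|\tilde\theta_k\|$ does not increase. We instead charge each prediction error to the amount by which it decreases. Put $z_k=\Pi\tilde\theta_k$. Since $A_k\Pi=A_k$ and $\Pi$ commutes with $M_k$,
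\begin{equation*}
w_k=A_kz_k,\qquad z_{k+1}=P_{k+1}z_k .
\end{equation*}
Define $d_k\ge0$ by $d_k^2=\|z_k\|^2-\|z_{k+1}\|^2$, so that $\sum_kd_k^2\le R^2$. The next lemma specializes the usual descent estimate for proximal steps \cite{rockafellar}.

\begin{lemma}\label{lem:diss}
For every $k\in\mathbb N$,
\begin{align}
d_k^2&=z_{k+1}^\top(2M_{k+1}+M_{k+1}^2)z_{k+1},\label{eq:d1}\\
d_k^2&\ge z_k^\top(I-P_{k+1})z_k\ge\|z_k-z_{k+1}\|^2,\label{eq:d2}\\
\|w_k\|^2&\le(\varepsilon_k+\|A_k\|^2)\,d_k^2 .\label{eq:d3}
\end{align}
\end{lemma}
\begin{proof}
Expanding $z_k=(I+M_{k+1})z_{k+1}$ gives \eqref{eq:d1}. For \eqref{eq:d2}, apply $1-t^2\ge1-t\ge(1-t)^2$ to the eigenvalues $t\in(0,1]$ of $P_{k+1}$. Next, $P_{k+1}\preceq(I+A_k^\top A_k/\varepsilon_k)^{-1}$, and hence
\begin{equation*}
I-P_{k+1}\succeq A_k^\top(\varepsilon_kI+A_kA_k^\top)^{-1}A_k\succeq\frac{A_k^\top A_k}{\varepsilon_k+\|A_k\|^2}.
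\end{equation*}
Together with \eqref{eq:d2}, this gives \eqref{eq:d3}.
\end{proof}

We also need a potential adapted to the quadratic form in \eqref{eq:d1}. It is a variant of the elliptical potential lemma \cite{cesa,carpentier}. Trace potentials also underlie the horizon-free bounds of \cite{cai,sakaue}. Here the term $M_{k+1}^2$ makes the bound independent of the size of the regressors, and the weights enter only through a maximum.

\begin{lemma}\label{lem:pot}
Let $\sigma_0\ge\dots\ge\sigma_{T-1}>0$, and put
\begin{align*}
Q_k&=\sigma_kI+M_{k+1}+\tfrac12M_{k+1}^2,\\
\Gamma&=\varepsilon_0+\max_{k<T}\varepsilon_k\log(1+2/\sigma_k).
\end{align*}
Then $\sum_{k<T}\tr(A_kQ_k^{-1}A_k^\top)\le r\Gamma$.
\end{lemma}
\begin{proof}
The function $g_k(\mu)=(\sigma_k+\mu+\mu^2/2)^{-1}$ decreases on $[0,\infty)$, so its antiderivative $F_k$ is concave. Let $v_i$ be an orthonormal eigenbasis of $M_{k+1}$, with eigenvalues $\mu_i$. Jensen's inequality and the tangent line bound give
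\begin{align*}
\tr F_k(M_k)&\le\sum_iF_k(v_i^\top M_kv_i)\\
&\le\sum_i\big(F_k(\mu_i)-g_k(\mu_i)(\mu_i-v_i^\top M_kv_i)\big)\\
&=\tr F_k(M_{k+1})-\varepsilon_k^{-1}\tr(A_kQ_k^{-1}A_k^\top).
\end{align*}
The $i$th largest eigenvalue of $M_k$ is nondecreasing in $k$, and it is zero for $i>r$. It thus suffices to show, for any $0=t_0\le\dots\le t_T$, that
\begin{equation}\label{eq:scalar}
\sum_{k<T}\varepsilon_k\int_{t_k}^{t_{k+1}}g_k(\mu)\,d\mu\le\Gamma .
\end{equation}

If $t_{k+1}\le\sigma_k$ for all $k<T$, the sum is at most $\varepsilon_0t_T/\sigma_{T-1}\le\varepsilon_0$. Otherwise, let $j$ be the first index with $t_{j+1}>\sigma_j$, and split the range of integration at $a=\max\{t_j,\sigma_j\}\in[t_j,t_{j+1}]$.

Every step $k$ that contributes to $[0,a)$ has $\sigma_k\ge a$. Indeed, if $a=\sigma_j$, these steps have $k\le j$. If $a=t_j>\sigma_j$, they have $k\le j-1$, and $t_j\le\sigma_{j-1}$ by the choice of $j$. So $[0,a)$ contributes at most $\varepsilon_0$.

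Only steps $k\ge j$ contribute to $(a,\infty)$, and their total is at most
\begin{equation*}
\varepsilon_j\int_{\sigma_j}^\infty\frac{d\mu}{\mu+\mu^2/2}=\varepsilon_j\log(1+2/\sigma_j).
\end{equation*}
This proves \eqref{eq:scalar}.
\end{proof}

The numbers $\sigma_k$ occur only in the analysis, so they may be chosen after the trajectory is known. The following estimate is the core of the paper.

\begin{lemma}\label{lem:sum}
Suppose that $\|A_k\|\le\bar b$ for all $k$, and let $\sigma_k$ and $\Gamma$ be as in Lemma~\ref{lem:pot}. Then, for every $\mathcal S\subseteq\{0,\dots,T-1\}$,
\begin{multline*}
\sum_{k\in\mathcal S}\|w_k\|\le\sqrt r\,(2\bar b+\sqrt{\varepsilon_0})R\\
+\sqrt{r\Gamma}\,\Big(\frac{R^2}{2}+\sum_{k\in\mathcal S}\sigma_k\|z_{k+1}\|^2\Big)^{1/2}.
\end{multline*}
\end{lemma}
\begin{proof}
Set $z_{-1}=z_0$ and $d_{-1}=0$, so that $z_k=P_kz_{k-1}$ for all $k\ge0$. Since $P_kz_k=z_{k+1}+E_kz_k$,
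\begin{equation*}
w_k=\underbrace{A_kz_{k+1}}_{\mathrm I_k}+\underbrace{A_kE_kz_k}_{\mathrm{II}_k}+\underbrace{A_kP_k(z_{k-1}-z_k)}_{\mathrm{III}_k}.
\end{equation*}
By \eqref{eq:d1},
\begin{align*}
\|\mathrm I_k\|^2&\le\tr(A_kQ_k^{-1}A_k^\top)\;z_{k+1}^\top Q_kz_{k+1}\\
&=\tr(A_kQ_k^{-1}A_k^\top)\big(\tfrac12d_k^2+\sigma_k\|z_{k+1}\|^2\big).
\end{align*}
The Cauchy--Schwarz inequality and Lemma~\ref{lem:pot} bound $\sum_{k\in\mathcal S}\|\mathrm I_k\|$ by the second term of the claim.

Since $0\preceq E_k\preceq I-P_{k+1}$, \eqref{eq:d2} gives
\begin{equation*}
\|\mathrm{II}_k\|\le\bar b\,\|E_k\|^{1/2}(z_k^\top E_kz_k)^{1/2}\le\bar b\,d_k\sqrt{\tr E_k}.
\end{equation*}
By \eqref{eq:trace} and \eqref{eq:d2},
\begin{equation*}
\|\mathrm{III}_k\|\le(\bar b+\sqrt{\varepsilon_0})\,d_{k-1}\sqrt{\tr E_k}.
\end{equation*}
Now $\sum_kd_k^2\le R^2$ and $\sum_k\tr E_k\le r$. By Cauchy--Schwarz, the last two bounds sum to at most $\sqrt r(2\bar b+\sqrt{\varepsilon_0})R$.
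\end{proof}

\subsection{Closed-loop Analysis}

We can now state the main result. It assumes no excitation: the pair $(T_s,\delta)$ in part (ii) always exists, and the bound remains true with $\tau$ replaced by $T$.

\begin{theorem}\label{thm:rpl}
Let Assumptions~\ref{as:iss} and~\ref{as:growth} hold, and let $X$ and $\bar b$ be given by \eqref{eq:X}. The RPL controller \eqref{eq:rpl} has the following properties.
\begin{enumerate}
\item[(i)] $\|\tilde\theta_k\|\le R$ and $\|x_k\|\le X$ for all $k$, and $x_k\to0$.
\item[(ii)] Let $\varepsilon_k\equiv\varepsilon$, let $(T_s,\delta)$ satisfy \eqref{eq:se}, and put $\tau=\min\{T,T_s+\varepsilon/\delta\}$. For all $T\ge1$,
\end{enumerate}
\begin{equation}\label{eq:main}
\mathcal R_T\le CR\sqrt r\,\Big(2\bar b+3\sqrt\varepsilon+\sqrt{\tfrac\varepsilon2\log(e+\tau)}\Big).
\end{equation}
\begin{enumerate}
\item[(iii)] For any nonincreasing sequence $\varepsilon_k$ and all $T\ge1$, with $\kappa_T=\max_{k<T}\varepsilon_k\log(k+2)$,
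\end{enumerate}
\begin{equation}\label{eq:weighted}
\mathcal R_T\le CR\sqrt r\,\big(2\bar b+4\sqrt{\kappa_T}\big).
\end{equation}
In particular, $\varepsilon_k=\varepsilon/\log(k+2)$ gives $\mathcal R_T\le CR\sqrt p\,(2\bar b+4\sqrt\varepsilon)$ for all $T$.
\end{theorem}
\begin{proof}
By \eqref{eq:d3}, Lemma~\ref{lem:loop} applies. With \eqref{eq:err} this proves (i). It also gives $\|A_k\|\le\bar b$, so it remains to choose $\sigma_k$ in Lemma~\ref{lem:sum}, taking $\mathcal S=\{0,\dots,T-1\}$.

For (ii), if $k\ge T_s$ then $M_{k+1}\succeq(\delta/\varepsilon)\Pi$, so $\|z_{k+1}\|\le\eta\|z_k\|$ with $\eta$ as in \eqref{eq:old}. Since $\sum_{j\ge1}\eta^{2j}\le\eta/(1-\eta)=\varepsilon/\delta$, we obtain
\begin{equation}\label{eq:tau}
\sum_{k\in\mathcal S}\|z_{k+1}\|^2\le\tau R^2 .
\end{equation}
Put $\Lambda=\log(e+\tau)\ge1$ and $\sigma_k\equiv\sigma=e^{-\Lambda}/(2\Lambda)$. Then $\sigma\tau\le1/(2\Lambda)$ and $1+2/\sigma\le5\Lambda e^\Lambda$. Using $\log\Lambda\le\sqrt\Lambda$,
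\begin{align*}
\Gamma\big(\tfrac12+\sigma\tau\big)&\le\tfrac\varepsilon2\big(1+\tfrac1\Lambda\big)\big(\Lambda+1+\log(5\Lambda)\big)\\
&\le\tfrac\varepsilon2\big(\Lambda+7+2\sqrt\Lambda\big)\le\tfrac\varepsilon2\big(\sqrt\Lambda+\sqrt8\big)^2 .
\end{align*}
The square root of the last expression is $\sqrt{\varepsilon\Lambda/2}+2\sqrt\varepsilon$, which gives \eqref{eq:main}.

For (iii), take $\sigma_k=1/((k+1)(k+2))$. Then $\sum_k\sigma_k\le1$ and $1+2/\sigma_k\le(k+2)^3$. Also $\varepsilon_0\le\kappa_T/\log2\le\frac32\kappa_T$, so $\Gamma\le\frac92\kappa_T$. Therefore
\begin{equation*}
\sqrt{\varepsilon_0}+\sqrt{3\Gamma/2}\le\big(\sqrt{3/2}+\sqrt{27/4}\big)\sqrt{\kappa_T}\le4\sqrt{\kappa_T},
\end{equation*}
which gives \eqref{eq:weighted}.
\end{proof}

The radius $X$ tends to zero with $(x_0,\tilde\theta_0)$, so (i) gives Lyapunov stability as well as convergence of the state. The estimate itself need not converge to $\theta^\star$. With constant weights, the logarithm in \eqref{eq:main} disappears for costs that are superlinear at the origin in the following sense.

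\begin{corollary}
Let Assumptions~\ref{as:iss} and~\ref{as:growth} hold and $\varepsilon_k\equiv\varepsilon$. If $|c(x)-c(0)|\le L\|x\|^q$ on $\mathcal B_X$ for some $L$ and some $q>1$, then the regret of RPL has a bound independent of $T$, $T_s$ and $\delta$.
\end{corollary}
\begin{proof}
Let $\mathcal S$ index the $N$ largest of $\|w_0\|,\dots,\|w_{T-1}\|$. Then \eqref{eq:tau} holds with $N$ in place of $\tau$. By the computation that follows it, the $N$th largest error is at most
\begin{equation*}
\frac{R\sqrt p}{N}\Big(2\bar b+3\sqrt\varepsilon+\sqrt{\tfrac\varepsilon2\log(e+N)}\Big).
\end{equation*}
The $q$th powers of these numbers are summable over $N$. Assumption~\ref{as:iss} and Young's convolution inequality then bound $\sum_k\|x_k\|^q$ and $\sum_k\|x_k^\star\|^q$. Finally, $\mathcal R_T\le L\sum_k(\|x_k\|^q+\|x_k^\star\|^q)$.
\end{proof}

\subsection{Lower Bounds}

For general Lipschitz costs the logarithm cannot be removed, even for scalar linear plants.

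\begin{definition}
Fix $p\ge1$, $\rho\in(0,1)$ and $b,L_c,R>0$. A \emph{test system} is a plant
\begin{equation*}
x_{k+1}=\rho x_k+u_k-\phi_k^\top\theta^\star,\qquad x_0=0,
\end{equation*}
with scalar state, cost $c(x)=L_c|x|$, initial error $\|\tilde\theta_0\|=R$, and state-independent features $\phi_k\in\mathbb R^p$ with $\|\phi_k\|\le b$.
\end{definition}

Test systems satisfy our assumptions, and the standing assumptions of \cite{kara}, with $c_0=c_w=1$ and $\ell=0$. If all $w_k$ are nonnegative, summing $x_k=\sum_{i<k}\rho^{k-1-i}w_i$ gives
\begin{equation}\label{eq:test}
\mathcal R_T\ge C(1-\rho^{T-K})\sum_{k<K}w_k\quad\text{for all }K<T .
\end{equation}
The hard instances excite one coordinate at a time, with a feature that starts small and is roughly inversely proportional to the time left before a deadline.

\begin{lemma}\label{lem:low}
Let $J=\max\{2,\lceil\varepsilon_0/b^2\rceil\}$, $N>J$, $K=pN$ and $\tilde\theta_0=Rp^{-1/2}\mathbf 1$. There are features $\phi_0,\dots,\phi_{K-1}$ of norm at most $b$, each a nonnegative multiple of a coordinate vector, for which RPL gives
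\begin{equation*}
\sum_{k<K}w_k\ge R\sqrt{\frac{p\,\varepsilon_{K-1}}{2\log N}}\;\log\frac{N}{J+1}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mu_j=1/(2j\log j)$ for $J\le j\le N$, and $\mu_{N+1}=0$. Write each time $k<K$ as $k=iN-j$ with $1\le i\le p$ and $1\le j\le N$. Set $\phi_k=0$ if $j<J$, and otherwise
\begin{equation*}
\phi_k=\sqrt{\varepsilon_k(\mu_j-\mu_{j+1})}\;\mathbf e_i .
\end{equation*}
Then $\|\phi_k\|^2\le\varepsilon_0\mu_J\le\varepsilon_0/J\le b^2$.

All matrices $M_k$ are diagonal. The $i$th diagonal entry is zero up to time $(i-1)N$, and $(M_{k+1})_{ii}=\mu_j$ for $k=iN-j$ with $j\ge J$. For such $k$, \eqref{eq:err} gives
\begin{align*}
(\tilde\theta_k)_i&=\frac R{\sqrt p}\prod_{l=j+1}^N\frac1{1+\mu_l}\\
&\ge\frac R{\sqrt p}\exp\Big(-\int_j^N\frac{dt}{2t\log t}\Big)=R\sqrt{\frac{\log j}{p\log N}} .
\end{align*}
Also
\begin{equation*}
\mu_j-\mu_{j+1}\ge\frac1{2\log j}\Big(\frac1j-\frac1{j+1}\Big)\ge\frac1{2(j+1)^2\log j}.
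\end{equation*}
Hence $w_k\ge\frac R{j+1}\sqrt{\varepsilon_{K-1}/(2p\log N)}$. Summing over $J\le j\le N$ and $1\le i\le p$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:low}
Fix $p$, $\rho$, $b$, $L_c$ and $R$.
\begin{enumerate}
\item[(i)] Fix $\varepsilon_k\equiv\varepsilon$. For $T_s\ge p$ and $0<\delta\le b^2$, let $\mathcal R^{\mathrm{wc}}$ be the supremum of the regret $\mathcal R_T$ of RPL over test systems with $\sum_{i=0}^{T_s}\phi_i\phi_i^\top\succeq\delta I$. As $\tau=\min\{T,T_s+\varepsilon/\delta\}\to\infty$ in any manner,
\begin{equation*}
\mathcal R^{\mathrm{wc}}=(1+o(1))\,CR\sqrt{\tfrac{p\varepsilon}2\log\tau}.
\end{equation*}
\item[(ii)] For a nonincreasing sequence $\varepsilon_k$, the regret of RPL is bounded over all horizons and all test systems if and only if $\sup_k\varepsilon_k\log(k+2)<\infty$.
\item[(iii)] For every deterministic causal controller there is a test system with $\mathcal R_T\ge L_cbR\sqrt p$ for all $T>p$.
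\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (i) is \eqref{eq:main}. For the lower bound, take $N=\lfloor\tau/\log\tau\rfloor$ and $K=pN$ in Lemma~\ref{lem:low}. For large $\tau$ we have $N>J$ and $K+p\le\tau/2$, and the bound of the lemma equals $(1-o(1))R\sqrt{(p\varepsilon/2)\log\tau}$. We add the required excitation in one of two ways, and set all later features to zero.

If $T_s\ge\tau/2$, append $b\mathbf e_1,\dots,b\mathbf e_p$ to the sequence of the lemma. The Gramian is then at least $b^2I\succeq\delta I$ by time $K+p\le T_s$, and the first $K$ errors are unchanged.

If $T_s<\tau/2$, then $\delta/\varepsilon\le2/\tau$. In this case place $\sqrt\delta\,\mathbf e_1,\dots,\sqrt\delta\,\mathbf e_p$ before the sequence, which gives the excitation by time $p\le T_s$. These features add at most $2/\tau$ to each diagonal entry of $M_k$. Since $1+\mu+2/\tau\le(1+\mu)e^{2/\tau}$ for $\mu\ge0$, \eqref{eq:err} shows that each of the $K$ errors keeps at least the fraction $e^{-2(K+p)/\tau}=1-o(1)$ of its former value.

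In both cases $M_k$ is diagonal and $\tilde\theta_k$ has positive entries, so all $w_k\ge0$. Since $T-K-p\ge\tau/2$, applying \eqref{eq:test} with $K+p$ in place of $K$ proves (i).

Sufficiency in (ii) is \eqref{eq:weighted}. For necessity, let $k\to\infty$ along a sequence with $\varepsilon_k\log(k+2)\to\infty$. Apply Lemma~\ref{lem:low} with $N=\lfloor k/p\rfloor$ and zero features from time $K$ on. As $\varepsilon_{K-1}\ge\varepsilon_k$, its bound tends to infinity. By \eqref{eq:test}, so does $\mathcal R_{K+1}$.

Part (iii) is the standard coordinate construction from online learning. Let $\phi_k=b\mathbf e_{k+1}$ for $k<p$ and $\phi_k=0$ afterwards, and let $\theta^\star-\theta_0$ have entries $\pm R/\sqrt p$. The values $x_k$ and $u_k$ do not depend on the sign of entry $k+1$. The two possible values of $x_{k+1}$ differ by $2bR/\sqrt p$, so one sign gives $|x_{k+1}|\ge bR/\sqrt p$. Choose the signs in order and sum.
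\end{proof}

\section{RLS with Exponential Forgetting}

Weighted recursive least squares (RLS) keeps the regularizer centered at the initial guess:
\begin{equation}\label{eq:rls}
\theta_{k+1}=\argmin_\theta\big(h_k(\theta)+\|\theta-\theta_0\|^2\big).
\end{equation}
Its error is $\tilde\theta_k=P_k\tilde\theta_0$. With forgetting factor $\lambda^2\in(0,1)$, the RLSFF estimate $\theta_k$ of \cite{kara} minimizes
\begin{equation*}
\sum_{i<k}\lambda^{2(k-1-i)}\|A_i\theta-y_i\|^2+\lambda^{2k}\varepsilon\|\theta-\theta_0\|^2 .
\end{equation*}
Dividing by $\lambda^{2k}\varepsilon$ shows that this is \eqref{eq:rls} with $\varepsilon_i=\varepsilon\lambda^{2(i+1)}$. The regret bound of \cite[Theorem~2]{kara} assumes PE and is linear in the length of the PE window. The next theorem removes both the assumption and this dependence.

\begin{theorem}\label{thm:rls}
Let Assumptions~\ref{as:iss} and~\ref{as:growth} hold. The RLS controller \eqref{eq:rls} has the following properties.
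\begin{enumerate}
\item[(i)] $\|\tilde\theta_k\|\le R$ and $\|x_k\|\le X$ for all $k$, and $x_k\to0$.
\item[(ii)] $\mathcal R_T\le CR\big(r\bar b^2+2\sum_{k<T}\varepsilon_k\big)^{1/2}$ for all $T$.
\item[(iii)] If $\varepsilon_0\le b^2$, then for each $T\ge2$ some test system has $\mathcal R_T\ge\frac12L_cR\big(\sum_{k<T-1}\varepsilon_k\big)^{1/2}$.
\end{enumerate}
In particular, RLSFF satisfies, for all $T$,
\begin{equation}\label{eq:rlsff}
\mathcal R_T\le CR\sqrt{p\bar b^2+\frac{2\varepsilon\lambda^2}{1-\lambda^2}} .
\end{equation}
\end{theorem}
\begin{proof}
This time let $d_k^2=\tilde\theta_0^\top E_k\tilde\theta_0$, so that $\sum_kd_k^2\le R^2$. Since $w_k=A_kP_k\tilde\theta_0$, \eqref{eq:Elow} gives
\begin{equation}\label{eq:rlsw}
\|w_k\|\le d_k\sqrt{\varepsilon_k+\nu_k}.
\end{equation}
Lemma~\ref{lem:loop} therefore applies, and (i) follows since $P_k\preceq I$. Next, $\nu_k\le\bar b\,\|A_kP_k\|$, so by \eqref{eq:trace},
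\begin{equation*}
\nu_k-\varepsilon_k\le\frac{\nu_k^2}{\varepsilon_k+\nu_k}\le\bar b^2\tr E_k .
\end{equation*}
Hence $\sum_{k<T}(\varepsilon_k+\nu_k)\le r\bar b^2+2\sum_{k<T}\varepsilon_k$. Summing \eqref{eq:rlsw} by Cauchy--Schwarz proves (ii).

For (iii), let $K=T-1$, $\Sigma=\sum_{k<K}\varepsilon_k$ and $\tilde\theta_0=R\mathbf e_1$. Take $\phi_k=\varepsilon_k\Sigma^{-1/2}\mathbf e_1$ for $k<K$ and $\phi_k=0$ afterwards. Then $\|\phi_k\|^2\le\varepsilon_k\le b^2$ and $(M_k)_{11}\le1$. Thus $w_k\ge\frac12R\varepsilon_k\Sigma^{-1/2}$ for $k<K$, and \eqref{eq:test} gives the claim.
\end{proof}

\subsection{Analysis of the Bounds}

\emph{Dependence on excitation.} Take $p=2$, $b=\varepsilon=1$ and $\ell=0$. When $T_s+\varepsilon/\delta$ equals $10^3$ or $10^6$, the earlier bound \eqref{eq:old} is at least $10^3CR$ or $10^6CR$. The bound \eqref{eq:main} is below $10\,CR$ and $11\,CR$, respectively.

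The bound \eqref{eq:old} has no explicit dimension factor and can be the smaller one when $\tau$ is small. Its linear growth can also be improved without such a factor. After time $T_s$, the norm $\|z_k\|$ is at least halved every $\lceil\varepsilon/\delta\rceil$ steps. Summing \eqref{eq:d3} by Cauchy--Schwarz over the first $T_s$ steps and over each of these blocks gives
\begin{equation*}
\mathcal R_T\le CR(\bar b+\sqrt\varepsilon)\big(\sqrt{T_s}+2\sqrt{\lceil\varepsilon/\delta\rceil}\big).
\end{equation*}

\emph{RPL versus RLS.} Consider test systems with $\varepsilon_0\le b^2$. With constant weights, the worst-case regret grows as $\sqrt T$ for RLS and as $\sqrt{\log T}$ for RPL. It is uniformly bounded exactly when $\sum_k\varepsilon_k<\infty$ for RLS, and exactly when $\varepsilon_k=\mathcal O(1/\log k)$ for RPL. In both cases the dependence on $p$ is then optimal, by Theorem~\ref{thm:low}(iii).

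So, as far as regret is concerned, RLSFF does not need more excitation than RPL. The advantage of RPL is that much milder weights suffice. For $\varepsilon_k=\varepsilon/\log(k+2)$, the condition number of $P_k$ is at most $1+k\bar b^2\log(k+1)/\varepsilon$. For RLSFF it can grow like $\lambda^{-2k}$, which is the familiar covariance windup \cite{goel}. The bound \eqref{eq:rlsff} assumes exact data and arithmetic and does not remove this practical difficulty.

\emph{Growing features.} The exponential form of $G$ in \eqref{eq:X} is unavoidable for both controllers. In the scalar plant take $\phi_k(x)=\ell x\,\mathbf e_{k+1}$ for $k<p$, with $\tilde\theta_0=Rp^{-1/2}\mathbf 1$ and $x_0>0$. Each step meets an untouched coordinate, so $x_p=(\rho+\ell R/\sqrt p)^px_0$. If $\ell R=2(1-\rho)\sqrt p$, then $G=e^{4(1-\rho)p}$ and
\begin{equation*}
x_p=(2-\rho)^px_0\ge2^{(1-\rho)p}x_0\ge G^{1/6}x_0 .
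\end{equation*}

\section{An MRAC Example}

In the single-input MRAC example of \cite[Section~V]{kara}, the feature is the plant state. Let $\zeta_k$ be the bounded state of the reference model, and let $x_k$ now denote the tracking error. Then
\begin{equation*}
x_{k+1}=A_{\mathrm{ref}}\,x_k+B(x_k+\zeta_k)^\top\tilde\theta_k,
\end{equation*}
with $A_{\mathrm{ref}}$ Schur stable, so Assumption~\ref{as:iss} holds. The feature is unbounded in $x_k$, so the global bound assumed in \cite{kara} fails. Assumption~\ref{as:growth} holds with $\ell=\|B\|$ and any positive $b\ge\|B\|\sup_k\|\zeta_k\|$.

Theorems~\ref{thm:rpl} and~\ref{thm:rls} thus give asymptotic tracking for every bounded reference. For RLSFF and for RPL with $\varepsilon_k=\varepsilon/\log(k+2)$, they give horizon-free regret bounds that depend on the reference only through $\sup_k\|\zeta_k\|$. This includes constant set points. There $x_k+\zeta_k$ converges, so the Gramians over windows of fixed length tend to a matrix of rank at most one, and PE fails whenever $p\ge2$.

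\section{Conclusion}

For noise-free matched uncertainty, exponentially incrementally stable nominal dynamics and locally Lipschitz costs, the worst-case regret of RPL grows as the square root of the logarithm of the excitation time, and we have identified its leading constant. Logarithmically growing sample weights remove the dependence on excitation, and no nondecreasing weights of smaller order do so. RLSFF also has uniformly bounded regret without excitation. The upper bounds hold for features of linear growth. Sharp bounds for these controllers under disturbances or drifting parameters are not addressed here.

\begin{thebibliography}{99}

\bibitem{goodwin} G.~C. Goodwin and K.~S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.

\bibitem{cesa} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{gaudio} J.~E. Gaudio, T.~E. Gibson, A.~M. Annaswamy, M.~A. Bolender, and E.~Lavretsky, ``Connections between adaptive control and optimization in machine learning,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.

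\bibitem{boffi} N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Regret bounds for adaptive nonlinear control,'' in \emph{Proc. Learning for Dynamics and Control}, 2021, arXiv:2011.13101.

\bibitem{boveiri} M.~Boveiri and P.~Mohajerin Esfahani, ``Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent,'' arXiv:2608.02256, 2026.

\bibitem{kara} A.~Karapetyan, E.~C. Balta, A.~Tsiamis, A.~Iannelli, and J.~Lygeros, ``On the regret of recursive methods for discrete-time adaptive control with matched uncertainty,'' arXiv:2404.02023, 2024.

\bibitem{johnstone} R.~M. Johnstone, C.~R. Johnson, R.~R. Bitmead, and B.~D.~O. Anderson, ``Exponential convergence of recursive least squares with exponential forgetting factor,'' \emph{Systems \& Control Letters}, vol.~2, no.~2, 1982.

\bibitem{bruggemann} S.~Br\"uggemann and R.~R. Bitmead, ``Exponential convergence of recursive least squares with forgetting factor for multiple-output systems,'' \emph{Automatica}, 2021, arXiv:2003.07334.

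\bibitem{bittanti} S.~Bittanti, P.~Bolzern, and M.~Campi, ``Recursive least-squares identification algorithms with incomplete excitation: Convergence analysis and application to adaptive control,'' \emph{IEEE Trans. Automatic Control}, vol.~35, no.~12, 1990.

\bibitem{goel} A.~Goel, A.~L. Bruce, and D.~S. Bernstein, ``Recursive least squares with variable-direction forgetting: Compensating for the loss of persistency,'' arXiv:2003.03523, 2020.

\bibitem{lai} B.~Lai, D.~Panagou, and D.~S. Bernstein, ``Recursive least squares with fading regularization for finite-time convergence without persistent excitation,'' arXiv:2501.04566, 2025.

\bibitem{bernstein} E.~J. Bernstein, ``Absolute error bounds for learning linear functions online,'' in \emph{Proc. Workshop on Computational Learning Theory}, 1992, pp.~160--163.

\bibitem{cai} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang, ``Efficient online inverse optimization with $O(d)$ regret,'' arXiv:2609.13440, 2026.

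\bibitem{gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff, ``Optimal and efficient online inverse optimization,'' arXiv:2610.08735, 2026.

\bibitem{sakaue} S.~Sakaue, ``Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization,'' arXiv:2611.27572, 2026.

\bibitem{rockafellar} R.~T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control and Optimization}, vol.~14, no.~5, 1976.

\bibitem{carpentier} A.~Carpentier, C.~Vernade, and Y.~Abbasi-Yadkori, ``The elliptical potential lemma revisited,'' arXiv:2010.10182, 2020.

\end{thebibliography}

\end{document}
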